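\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks[4]

\title{Best decay rate of fixed-order controllers\\ for a collocated heat-heat cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper considers two one-dimensional heat equations connected in cascade through a boundary condition, with a boundary input collocated with the coupling. The reaction coefficients are constants: $b$ for the controlled equation and $a$ for the driven one. Lhachemi, Prieur and Tr\'elat have shown that, under controllability and observability conditions, any decay rate is achieved by a controller of sufficiently large order that measures the driven equation. We determine how small this order can be among linear time-invariant controllers, even when they have access to the whole profile of the driven equation.
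\\
If $0<a-b<2\pi^2$, the rate $\delta$ is achieved by a controller of order $n$ if and only if $\delta<(n+1)(n+2)\pi^2/2+\pi^2/4-b$. For every pair $(a,b)$ such that all modes are controllable, the least order is $\sqrt{2\delta}/\pi+\mathrm{O}(1)$ as $\delta\to+\infty$. This is asymptotically $1/\sqrt2$ times the number of modes to be moved. These orders are reached with one distributed sensor, which depends on $\delta$ and can be supported in any prescribed interval. The obstruction comes from the transmission zeros created by the collocation, and it disappears when the input is moved to the other boundary. Finally, we obtain the corresponding results for the dual collocated cascade.
\end{abstract}

\section{Introduction}\label{sec:intro}

Finite-dimensional output-feedback controllers for parabolic partial differential equations (PDEs) go back to \cite{sakawa,schumacher}. Constructive conditions under which an observer of given dimension suffices have been obtained in \cite{katz,lp}. For recent developments, see \cite{reduced} on reduced-order designs and \cite{waveheat} on a wave-heat cascade. Feedback laws for cascades of two heat equations have been proposed in \cite{kang,tang1,tang2,wang}.
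\\[2mm]
This paper is about the number of states that such a controller must have. The plant is
\begin{subequations}\label{eq:plant}
\begin{align}
& \partial_t y=\partial_{xx}y+ay, \\
& \partial_t z=\partial_{xx}z+bz, \\
& \partial_x y(t,0)=s z(t,0), \qquad y(t,1)=0, \\
& \partial_x z(t,0)=u(t), \qquad \partial_x z(t,1)=0, \label{eq:input}
\end{align}
\end{subequations}
where $t>0$, $x\in(0,1)$, $a,b\in\mathbb{R}$ and $s\in\mathbb{R}\setminus\{0\}$. The input $u$ is applied at the point where $z$ drives $y$. Lhachemi, Prieur and Tr\'elat \cite{lpt} have characterized the controllable modes of \eqref{eq:plant}. Their condition for all modes to be controllable, written $\Theta(a,b)=\emptyset$ in \cite{lpt}, amounts to
\begin{equation}\label{eq:nonres}
a-b\notin 2\pi^2\mathbb{Z}.
\end{equation}
Given a distributed or pointwise measurement of $y$ satisfying an observability condition, they build for each $\delta>0$ an observer-based controller with decay rate $\delta$ \cite[Theorems~3 and~4]{lpt}. It has one state for each of the $2\sqrt\delta/\pi+\mathrm{O}(1)$ modes located to the right of $-\delta$, and a sufficiently large number of additional states. It is thus natural to ask what could be saved with another architecture, or with better or more numerous sensors on $y$. We are not aware of any earlier lower bound on the controller order for \eqref{eq:plant}.
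\\[2mm]
We call \emph{controller of order $n\geq0$} any system
\begin{equation}\label{eq:controller}
\dot\xi(t)=A\xi(t)+B\,y(t,\cdot),\qquad u(t)=K\xi(t)+J\,y(t,\cdot),
\end{equation}
where $A\in\mathbb{R}^{n\times n}$, $K\in\mathbb{R}^{1\times n}$, and $B:C^1([0,1])\to\mathbb{R}^n$ and $J:C^1([0,1])\to\mathbb{R}$ are bounded linear maps. The case $n=0$ is static feedback. The controller may use the whole profile $y(t,\cdot)$, hence any number of distributed, Dirichlet or Neumann measurements. In particular, the output-feedback controllers designed for \eqref{eq:plant} in \cite{lpt} are of this form. We say that \eqref{eq:controller} \emph{achieves the rate} $\delta\in\mathbb{R}$ if the closed-loop system defines a $C_0$-semigroup on $L^2(0,1)^2\times\mathbb{R}^n$ whose norm is $\mathrm{O}(e^{-\delta t})$. Our main result is the following (see Theorems~\ref{thm:lower} and~\ref{thm:upper} for its two halves).

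\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Assume that $0<a-b<2\pi^2$ and let $n\geq0$. There exists a controller of order $n$ that achieves the rate $\delta$ for \eqref{eq:plant} if and only if
\begin{equation}\label{eq:main}
\delta<\frac{(n+1)(n+2)}{2}\,\pi^2+\frac{\pi^2}{4}-b .
\end{equation}
\item Assume only \eqref{eq:nonres}. The least order of a controller that achieves the rate $\delta$ is $\sqrt{2\delta}/\pi+\mathrm{O}(1)$ as $\delta\to+\infty$.
\end{enumerate}
In both cases, the stated orders are reached with a single measurement $\int_0^1c(x)y(t,x)\,\mathrm{d}x$, where $c$ is smooth, depends on the order and on $\delta$, and is supported in any prescribed open subinterval of $(0,1)$.
\end{theorem}

The range of the first item is the full interval between two consecutive values excluded by \eqref{eq:nonres}. In this range the optimal rate depends neither on $a$ nor on $s$.
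\\[2mm]
The lower bounds cannot be obtained by counting slow modes. Indeed, \cite{lpt} also treats the non-collocated cascade, in which \eqref{eq:input} is replaced by
\begin{equation}\label{eq:noncol}
\partial_x z(t,0)=0,\qquad \partial_x z(t,1)=u(t).
\end{equation}
This plant has the same open-loop spectrum, and yet a static feedback of $y$ achieves any rate (Remark~\ref{rem:noncol}). What distinguishes \eqref{eq:plant} is that the transfer function from $u$ to $z(\cdot,0)$ vanishes at the points $b-(k+1/2)^2\pi^2$. Every measurement of $y$ inherits these zeros.
\\[2mm]
Our proofs use several known ideas. Plant zeros impose interpolation conditions on the closed-loop system; this is the basis of the parity interlacing property \cite{youla} and of bounds on the order of stable compensators \cite{smith}. Positivity of the coefficients of stable polynomials, and roots of high multiplicity, are familiar tools in the optimization of the spectral abscissa in finite dimension, see \cite{blondel,henrion}. Here there are infinitely many interpolation conditions and infinitely many design parameters, since the sensors are free. The closed form \eqref{eq:main} rests on a property of this particular cascade: in the stated range, the reciprocals of the interpolation data are samples of an absolutely monotone function.
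\\[2mm]
The rest of the paper goes as follows. Section~\ref{sec:spectral} reduces the design to an interpolation problem for entire functions. The lower bounds are proved in Section~\ref{sec:lower}, and the matching controllers are built in Section~\ref{sec:upper}. Section~\ref{sec:dual} deals with the dual cascade, and Section~\ref{sec:conclusion} concludes.

\section{Spectral analysis of the closed-loop system}\label{sec:spectral}

All spaces and operators are complexified. An entire function is called real if it is real on $\mathbb{R}$. Square roots are taken with nonnegative real part, and $C$ denotes constants that may change from line to line. Whenever a rate $\delta$ is fixed, we write
\[
\mathbb{C}_\delta=\{\lambda\in\mathbb{C}\mid\Re\lambda\geq-\delta\},\qquad w=\lambda+\delta ,
\]
and $f_1\sim f_2$ means that $f_1(\lambda)/f_2(\lambda)\to1$ as $|\lambda|\to+\infty$ in $\mathbb{C}_\delta$. For $\tau>0$, let $\mathcal{P}_\tau$ be the set of entire functions $f$ such that, for some $C>0$,
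\[
|f(\lambda)|\leq C(1+|\lambda|)^Ce^{\tau\Re\sqrt\lambda}\qquad\forall\lambda\in\mathbb{C}.
\]
For any $\gamma\in\mathbb{C}$, one of the two numbers $\sqrt{\lambda+\gamma}\pm\sqrt\lambda$ has modulus at most $\sqrt{|\gamma|}$. Hence $|\Re\sqrt{\lambda+\gamma}-\Re\sqrt\lambda|\leq\sqrt{|\gamma|}$, and $\mathcal{P}_\tau$ is invariant under translations.

\subsection{Characteristic function}

The closed-loop operator associated with \eqref{eq:plant} and \eqref{eq:controller} is
\[
\mathcal{A}_{\rm cl}(y,z,\xi)=(y''+ay,\ z''+bz,\ A\xi+By),
\]
defined for $y,z\in H^2(0,1)$ and $\xi\in\mathbb{C}^n$ such that $y(1)=z'(1)=0$, $y'(0)=sz(0)$ and $z'(0)=K\xi+Jy$. If the controller achieves the rate $\delta$, then all eigenvalues of $\mathcal{A}_{\rm cl}$ satisfy $\Re\lambda\leq-\delta$.

With $r_a=\sqrt{\lambda-a}$ and $r_b=\sqrt{\lambda-b}$, we introduce the entire functions of $\lambda$
\[
D(\lambda)=r_b\sinh(r_b)\cosh(r_a),\qquad Z(\lambda)=\cosh(r_b),\qquad S_\lambda(x)=\frac{\sinh(r_a(1-x))}{r_a}.
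\]
In every half-plane $\mathbb{C}_\delta$ we have
\begin{equation}\label{eq:asym}
D\sim\tfrac14\sqrt\lambda\,e^{2\sqrt\lambda},\qquad Z\sim\tfrac12e^{\sqrt\lambda}.
\end{equation}
The zeros of $D$ are the open-loop eigenvalues. The zeros of $Z$ are simple, and are the transmission zeros
\[
\zeta_k=b-(k+1/2)^2\pi^2,\qquad k\geq0 .
\]
We set $d_k=D(\zeta_k)$.

\begin{lemma}\label{lem:char}
Consider a controller of order $n$ and let $q(\lambda)=\det(\lambda I-A)$, with $q=1$ if $n=0$. The eigenvalues of $\mathcal{A}_{\rm cl}$ are the zeros of the real entire function
\begin{equation}\label{eq:F}
F=qD-Zh,\qquad h(\lambda)=s\big(q(\lambda)J+K\operatorname{adj}(\lambda I-A)B\big)S_\lambda .
\end{equation}
For every $\delta\in\mathbb{R}$, this function satisfies
\begin{equation}\label{eq:admissible}
F\in\mathcal{P}_2,\qquad F\sim qD,\qquad F(\zeta_k)=q(\zeta_k)d_k\quad\forall k\geq0 .
\end{equation}
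\end{lemma}

\begin{proof}
In view of the conditions at $x=1$, an eigenvector for $\lambda$ has $y=c_1S_\lambda$ and $z=c_2\cosh(r_b(1-x))$. The remaining equations are
\[
\begin{bmatrix}
\cosh r_a & s\cosh r_b & 0\\
JS_\lambda & r_b\sinh r_b & K\\
-BS_\lambda & 0 & \lambda I-A
\end{bmatrix}
\begin{bmatrix}c_1\\c_2\\\xi\end{bmatrix}=0 .
\]
The determinant equals $F(\lambda)$, by the Schur complement formula when $q(\lambda)\neq0$ and by continuity otherwise. Since $\|S_\lambda\|_{C^1}\leq Ce^{\Re\sqrt\lambda}$, we have $|h(\lambda)|\leq C(1+|\lambda|)^ne^{\Re\sqrt\lambda}$. Thus $F\in\mathcal{P}_2$, and \eqref{eq:asym} gives $Zh/(qD)=\mathrm{O}(|\lambda|^{-1/2})$ at infinity in $\mathbb{C}_\delta$. The last property follows from $Z(\zeta_k)=0$.
\end{proof}

\subsection{Values at the transmission zeros}

A direct evaluation gives
\begin{equation}\label{eq:dk}
d_k=(-1)^{k+1}(k+1/2)\pi\cos\sqrt{a-b+(k+1/2)^2\pi^2}.
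\end{equation}
Hence $d_k=0$ if and only if $a-b=(j(j+1)-k(k+1))\pi^2$ for some integer $j\geq0$. The integers $j(j+1)-k(k+1)$ are even, and every even integer is obtained with $|j-k|\leq1$. So \eqref{eq:nonres} means that no $d_k$ vanishes. Note also that $d_0>0$ if $0<a-b<2\pi^2$, and that $d_0<0$ if $a<b$.

For $a\neq b$ and real $\lambda<\min(a,b)$, we define
\begin{equation}\label{eq:g}
\beta=\sqrt{b-\lambda},\qquad\theta=\sqrt{a-\lambda}-\sqrt{b-\lambda},\qquad
g(\lambda)=\Big(2+\frac\theta\beta\Big)\frac{\theta}{\sin\theta},
\end{equation}
the function $g$ being considered only where $|\theta|<\pi$.

\begin{lemma}\label{lem:g}
Assume that $a\neq b$.
\begin{enumerate}
\item If $\zeta_k<\min(a,b)$ and $|\theta(\zeta_k)|<\pi$, then $g(\zeta_k)d_k=a-b$.
\item For some $r_0>0$, the restriction of $g$ to $(-\infty,-r_0]$ extends to a nonconstant function that is holomorphic near $\{|\lambda|\geq r_0\}\cup\{\infty\}$, and $g(\infty)=2$. In particular, $(d_k)$ is bounded.
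\item Let $a>b$ and $\ell=\lfloor(a-b)/(2\pi^2)\rfloor$. Then $0<\theta<\pi$ on $(-\infty,\zeta_\ell]$. For every $\delta>-\zeta_\ell$, the function $g$ is the sum, for $|w|\leq\zeta_\ell+\delta$, of a convergent power series in $w$ whose coefficients are all positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\alpha=\sqrt{a-\lambda}$, so that
\begin{equation}\label{eq:trig}
D=-\beta\sin\beta\cos\alpha=\beta\sin\theta-\beta\sin\alpha\cos\beta .
\end{equation}
At $\lambda=\zeta_k$ we have $\cos\beta=0$, hence $d_k=\beta\sin\theta$. Since $a-b=\theta(2\beta+\theta)$, the first item follows.
\\[2mm]
The functions $\theta/\beta=\sqrt{(1-a/\lambda)/(1-b/\lambda)}-1$ and $\theta^2=(b-\lambda)(\theta/\beta)^2$ are holomorphic at infinity and vanish there. As $\theta/\sin\theta$ is even in $\theta$, the function $g$ is holomorphic at infinity with value $2$. If it were constant, we would have $2\beta\sin\theta=a-b$, that is, $(a-b-\theta^2)\sin\theta=(a-b)\theta$, for all $\theta$ in some interval. This identity would then hold for every $\theta\in\mathbb{C}$, but it fails at $\theta=\pi$.
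\\[2mm]
If $a>b$, then $\theta(\lambda)=\frac12\int_b^a(t-\lambda)^{-1/2}\,\mathrm{d}t$. Hence $\theta$ is positive and increasing, and both $\theta$ and $1/\beta$ are power series in $w$ with positive coefficients, convergent for $|w|<b+\delta$. The inequality $\theta(\zeta_\ell)<\pi$ is equivalent to $a-b<2\pi^2(\ell+1)$, which holds by the choice of $\ell$. Finally, $\theta/\sin\theta=\prod_{j\geq1}(1-\theta^2/(j\pi)^2)^{-1}$ is a power series in $\theta$ with nonnegative coefficients, constant term $1$ and radius $\pi$. Substituting in \eqref{eq:g} gives the third item.
\end{proof}

\subsection{Realization with a distributed output operator}

We now establish a converse of Lemma~\ref{lem:char}. Fix a nonempty open interval $\mathcal{I}\subset(0,1)$. Given a real monic polynomial $q$ of degree $n$ and a real function $c\in C_c^\infty(\mathcal{I})$, consider
\begin{equation}\label{eq:simple}
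q\Big(\frac{\mathrm{d}}{\mathrm{d}t}\Big)u(t)=\int_0^1c(x)y(t,x)\,\mathrm{d}x .
\end{equation}
This is a controller of order $n$, with state $(u,\dot u,\dots,u^{(n-1)})$ if $n\geq1$. Its characteristic function \eqref{eq:F} is $qD-sZ\hat c$, where
\[
\hat c(\lambda)=\int_0^1c(x)S_\lambda(x)\,\mathrm{d}x .
\]
The next lemma combines unique continuation in $x$ with a weighted polynomial approximation of Bernstein type (see \cite[Chapter~VI]{koosis} for that theory).

\begin{lemma}\label{lem:approx}
Let $\delta\in\mathbb{R}$, $\tau\geq1$, $\mu\geq0$ and $W(\lambda)=(1+|w|)^\mu e^{\tau\Re\sqrt w}$. Let $h\in\mathcal{P}_\tau$ be real and such that $h/W\to0$ at infinity in $\mathbb{C}_\delta$. For every $\varepsilon>0$, there exists a real $c\in C_c^\infty(\mathcal{I})$ such that $|h-\hat c|\leq\varepsilon W$ on $\mathbb{C}_\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal{X}$ be the Banach space of continuous functions $f$ on $\mathbb{C}_\delta$ such that $f/W\to0$ at infinity, with norm $\sup|f|/W$. Let $\Omega=\{t\in\mathbb{C}\mid|\Re t|+|\Im t|<1\}$. For $t\in\Omega$, set
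\[
\sigma_t(\lambda)=\frac{\sinh(tr_a)}{r_a},\qquad h_t(\lambda)=h(t^2w-\delta).
\]
On $\mathbb{C}_\delta$ we have $|\Im\sqrt w|\leq\Re\sqrt w$, hence
\[
|\Re(t\sqrt w)|\leq(|\Re t|+|\Im t|)\Re\sqrt w,\qquad\Re\sqrt w\geq\sqrt{|w|/2}.
\]
Both $|\sigma_t|$ and $|h_t|$ are bounded by $C(1+|w|)^Ce^{\tau|\Re(t\sqrt w)|}$. Therefore $\sigma_t/W$ and $h_t/W$ tend to $0$ at infinity, locally uniformly in $t\in\Omega$. The maps $t\mapsto\sigma_t$ and $t\mapsto h_t$ are thus continuous from $\Omega$ to $\mathcal{X}$, and they are holomorphic by Cauchy's formula.
\\[2mm]
Let $\Lambda$ be a continuous linear form on $\mathcal{X}$ that vanishes on $\hat c$ for all $c\in C_c^\infty(\mathcal{I})$. Since $\Lambda(\hat c)=\int_0^1c(x)\Lambda(\sigma_{1-x})\,\mathrm{d}x$, the holomorphic function $t\mapsto\Lambda(\sigma_t)$ vanishes on an interval, hence on $\Omega$. The odd Taylor coefficients of $\sigma_t$ at $t=0$ are $(\lambda-a)^j/(2j+1)!$, $j\geq0$. So $\Lambda$ vanishes on all polynomials. The Taylor coefficients of $h_t$ at $t=0$ are polynomials in $\lambda$, hence $\Lambda(h_t)=0$ for all $t\in\Omega$.
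\\[2mm]
For real $t\in[1/2,1)$ we have $W(t^2w-\delta)\leq W(\lambda)$, so that $h_t/W\to0$ at infinity uniformly in $t$. Moreover $h_t\to h$ locally uniformly as $t\to1$. Thus $h_t\to h$ in $\mathcal{X}$, and $\Lambda(h)=0$. The Hahn--Banach theorem yields a complex-valued $c$ with the required property. Its real part has the same property, because $h$ is real and $W(\bar\lambda)=W(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $\delta\in\mathbb{R}$ and let $q$ be a real monic polynomial of degree $n$. Assume that some real entire function $F$ satisfies \eqref{eq:admissible} and has no zero in $\mathbb{C}_\delta$. Then there exists a real $c\in C_c^\infty(\mathcal{I})$ such that \eqref{eq:simple} achieves the rate $\delta$.
\end{lemma}

\begin{proof}
The function $h=(qD-F)/Z$ is real and entire. In the plane of the variable $r$, with $\lambda=b+r^2$, one has $|\cosh r|\geq C^{-1}e^{|\Re r|}$ outside the disjoint discs of radius $1$ centered at the zeros of $\cosh$. Using the maximum principle inside these discs, we get $h\in\mathcal{P}_1$.

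Let $W$ be the weight of Lemma~\ref{lem:approx} with $\tau=1$ and $\mu=n+1/2$. By \eqref{eq:asym} and $F\sim qD$, we have $h/W\to0$ at infinity in $\mathbb{C}_\delta$. Since $F$ does not vanish on $\mathbb{C}_\delta$, we also have $|Z|W\leq C|F|$ there. Lemma~\ref{lem:approx}, applied to $h/s$, provides $c$ such that
\[
|(qD-sZ\hat c)-F|=|Z|\,|h-s\hat c|\leq|F|/2\qquad\text{on }\mathbb{C}_\delta .
\]
By Lemma~\ref{lem:char}, the operator $\mathcal{A}_{\rm cl}$ corresponding to \eqref{eq:simple} has no eigenvalue in $\mathbb{C}_\delta$.
\\[2mm]
For this controller, $B$ and $J$ are bounded on $L^2(0,1)$. The operator $-\mathcal{A}_{\rm cl}$ is associated with the form that maps $(y,z,\xi)$ and $(\phi,\psi,\eta)$ to
\[
\int_0^1\big(y'\bar\phi'+z'\bar\psi'-ay\bar\phi-bz\bar\psi\big)\,\mathrm{d}x+sz(0)\bar\phi(0)+(K\xi+Jy)\bar\psi(0)-\langle A\xi+By,\eta\rangle ,
\]
on the space $\{y\in H^1(0,1)\mid y(1)=0\}\times H^1(0,1)\times\mathbb{C}^n$. This form is continuous. It satisfies a G{\aa}rding inequality because $|f(0)|^2\leq\varepsilon\|f'\|_{L^2}^2+C_\varepsilon\|f\|_{L^2}^2$. Hence $\mathcal{A}_{\rm cl}$ has compact resolvent and generates an analytic semigroup \cite[Chapter~1]{ouhabaz}. The growth bound of such a semigroup is the largest real part of the eigenvalues \cite[Section~IV.3]{engel}, which is less than $-\delta$.
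\end{proof}

\begin{remark}
By Lemmas~\ref{lem:char} and~\ref{lem:real}, if any controller \eqref{eq:controller} achieves a rate $\delta$, then each smaller rate is achieved by a controller \eqref{eq:simple} of the same order. As far as the decay rate is concerned, one well-chosen localized sensor is as good as the whole profile of $y$. This holds for all $a,b\in\mathbb{R}$.
\end{remark}

\section{Lower bounds on the controller order}\label{sec:lower}

\subsection{Positivity properties}

\begin{lemma}\label{lem:hurwitz}
Assume that the function $F$ of Lemma~\ref{lem:char} has no zero with $\Re\lambda>-\delta$. Then the Taylor coefficients of $F$ in the variable $w$ are nonnegative. Moreover, $F$ and $\varphi=F'/F$ are positive on $(-\delta,+\infty)$, and
\begin{equation}\label{eq:harnack}
\Big|\log\frac{\varphi(\lambda_1)}{\varphi(\lambda_2)}\Big|\leq\Big|\log\frac{\lambda_1+\delta}{\lambda_2+\delta}\Big|\qquad\forall\lambda_1,\lambda_2>-\delta .
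\end{equation}
\end{lemma}

\begin{proof}
The function $F$ is nonconstant and has order at most $1/2$. By Hadamard's theorem \cite{levin},
\[
F=\gamma w^p\prod_i(1+w/v_i),\qquad\sum_i|v_i|^{-1}<+\infty ,
\]
and $\Re v_i\geq0$ by assumption. The nonreal $v_i$ come in conjugate pairs, and each pair contributes the factor $1+(2w\Re v_i+w^2)/|v_i|^2$. We have $\gamma>0$ because $F\sim qD$. This proves the claim on the coefficients. For $w>0$,
\[
\varphi=\frac pw+\sum_i\frac{w+\Re v_i}{|w+v_i|^2}\geq w\Big(\frac p{w^2}+\sum_i\frac1{|w+v_i|^2}\Big)\geq w|\varphi'| .
\]
Hence $\varphi>0$ and $|(\log\varphi)'|\leq1/w$, which gives \eqref{eq:harnack}.
\end{proof}

We denote by $f[\lambda_0,\dots,\lambda_p]$ the divided difference of a function $f$ of $\lambda$ at distinct nodes. It is a linear combination of the values $f(\lambda_i)$, and it vanishes on polynomials of degree less than $p$. We write $w_k=\zeta_k+\delta$.

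\begin{lemma}\label{lem:dd}
Let $0\leq k\leq l$ and $\delta\geq-(\zeta_k+\zeta_l)/2$. For all integers $j\geq0$ and all $\lambda_*>\zeta_k$,
\[
w^j[\zeta_k,\dots,\zeta_l]\geq0,\qquad w^j[\lambda_*,\zeta_k,\dots,\zeta_l]\geq0 .
\]
If $k<l$, the first inequality is strict for infinitely many $j$.
\end{lemma}

\begin{proof}
Taking the divided difference of $(1-tw)^{-1}$ for small $t$ gives
\[
\sum_{j\geq0}w^j[\zeta_k,\dots,\zeta_l]\,t^j=t^{l-k}\prod_{i=k}^l\frac1{1-w_it}.
\]
We pair the index $i$ with $i'=k+l-i$. Since $i\mapsto\zeta_i$ is concave, $w_i+w_{i'}\geq w_k+w_l\geq0$. If $i<i'$, then $w_i>w_{i'}$ and $w_i\geq|w_{i'}|$. Therefore the series
\[
\frac1{(1-w_it)(1-w_{i'}t)}=\sum_{p\geq0}\frac{w_i^{p+1}-w_{i'}^{p+1}}{w_i-w_{i'}}\,t^p
\]
has nonnegative coefficients, which are positive for even $p$. If $i=i'$, then $w_i\geq0$. This proves the claims on the first divided difference. Adding the node $\lambda_*$ multiplies the generating function by $t/(1-(\lambda_*+\delta)t)$, where $\lambda_*+\delta>w_k\geq0$.
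\end{proof}

\subsection{Location of the dominant eigenvalue}

The following result requires no well-posedness assumption on the closed-loop system.

\begin{theorem}\label{thm:lower}
Let $a,b,s\in\mathbb{R}$ with $a\neq b$ and $s\neq0$.
\begin{enumerate}
\item Assume that $a>b$ and let $\ell=\lfloor(a-b)/(2\pi^2)\rfloor$. For every $n\geq0$ and every controller of order $n$, the operator $\mathcal{A}_{\rm cl}$ has an eigenvalue with $\Re\lambda>(\zeta_\ell+\zeta_{\ell+n+1})/2$.
\item For either sign of $a-b$, there exists an integer $L\geq0$, depending only on the plant, such that for every $n\geq0$ and every controller of order $n$, the operator $\mathcal{A}_{\rm cl}$ has an eigenvalue with $\Re\lambda>(\zeta_L+\zeta_{L+n})/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:admissible} and Lemma~\ref{lem:g}, at every node $\zeta_k$ where $g$ is defined we have
\begin{equation}\label{eq:interp}
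(a-b)\,q(\zeta_k)=g(\zeta_k)F(\zeta_k).
\end{equation}
For the first item, set $\delta=-(\zeta_\ell+\zeta_{\ell+n+1})/2$ and assume that $F$ has no zero with $\Re\lambda>-\delta$. We have $|w_k|\leq w_\ell$ for $\ell\leq k\leq\ell+n+1$. By Lemmas~\ref{lem:g} and~\ref{lem:hurwitz}, $gF=\sum_jc_jw^j$ for $|w|\leq w_\ell$, where $c_j\geq0$ for all $j$ and $c_j>0$ for all large $j$. Then \eqref{eq:interp} and Lemma~\ref{lem:dd} yield
\[
(a-b)\,q[\zeta_\ell,\dots,\zeta_{\ell+n+1}]=\sum_{j\geq0}c_j\,w^j[\zeta_\ell,\dots,\zeta_{\ell+n+1}]>0 .
\]
The left-hand side is zero, since $q$ has degree $n$ and there are $n+2$ nodes. This is a contradiction.
\\[2mm]
In the second item, the Taylor coefficients of $g$ may change sign. We show instead that $q$ must be nearly constant on three fixed nodes, and that this is incompatible with \eqref{eq:harnack}.

Fix $p$ such that $\zeta_p<-r_0$, such that $g(\zeta_k)>0$ for all $k\geq p$, and such that the three points
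\begin{equation}\label{eq:three}
(\zeta_k,\log g(\zeta_k)),\qquad k=p,\ p+1,\ p+2,
\end{equation}
are not collinear. Such a $p$ exists. Otherwise, the points $(\zeta_k,\log g(\zeta_k))$ would lie on a single line for all large $k$. This line would be horizontal because $g(\zeta_k)\to2$, and $g$ would be constant by the identity theorem at infinity.

Assume that the conclusion fails for every $L\geq p+3$. For each such $L$, there is then a controller, of some order $n=n(L)$, whose function $F$ has no zero with $\Re\lambda>-\delta$, where
\[
\delta=-(\zeta_L+\zeta_{L+n})/2\geq-\zeta_L .
\]
Note that $|w_k|\leq w_L<w_p<\delta-r_0$ for $L\leq k\leq L+n$. For $|\lambda|>r_0$, Cauchy's formula reads
\[
g(\lambda)=2-\frac1{2\pi\mathrm{i}}\oint_{|t|=r_0}\frac{g(t)}{(t+\delta)-w}\,\mathrm{d}t .
\]
Since $|t+\delta|\geq\delta-r_0$, expanding the kernel gives $g=\sum_jg_jw^j$ for $|w|\leq w_p$, with
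\[
\sum_{j\geq0}|g_j|w_p^j\leq M:=2+\frac{r_0}{|\zeta_p|-r_0}\max_{|t|=r_0}|g(t)| .
\]
The constant $M$ does not depend on $L$. As the coefficients of $F$ are nonnegative, it follows that
\begin{equation}\label{eq:wiener}
\frac{gF}{F(\zeta_p)}=\sum_{j\geq0}c_jw^j\quad\text{for }|w|\leq w_p,\qquad\sum_{j\geq0}|c_j|w_p^j\leq M .
\end{equation}
Let $P_j$ be the polynomial of degree at most $n$ that interpolates $w^j$ at $\zeta_L,\dots,\zeta_{L+n}$. By \eqref{eq:interp} and \eqref{eq:wiener}, the polynomial $Q=(a-b)q/F(\zeta_p)$ is equal to $\sum_jc_jP_j$. Newton's formula and its remainder are
\begin{align*}
P_j(\lambda)&=\sum_{i=0}^nw^j[\zeta_L,\dots,\zeta_{L+i}]\prod_{k=L}^{L+i-1}(\lambda-\zeta_k),\\
w_p^j-P_j(\zeta_p)&=w^j[\zeta_p,\zeta_L,\dots,\zeta_{L+n}]\prod_{k=L}^{L+n}(\zeta_p-\zeta_k).
\end{align*}
All these divided differences are nonnegative by Lemma~\ref{lem:dd}. Hence $0\leq P_j(\zeta_p)\leq w_p^j$. For $\lambda\in[\zeta_{p+2},\zeta_p]$ and $0\leq i\leq n$, we have
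\[
1-\varepsilon_L\leq\prod_{k=L}^{L+i-1}\frac{\lambda-\zeta_k}{\zeta_p-\zeta_k}\leq1,\qquad\text{where}\quad\varepsilon_L=\sum_{k\geq L}\frac{\zeta_p-\zeta_{p+2}}{\zeta_p-\zeta_k}.
\]
Therefore $0\leq P_j(\zeta_p)-P_j(\lambda)\leq\varepsilon_Lw_p^j$, and $|Q(\lambda)-Q(\zeta_p)|\leq M\varepsilon_L$ by \eqref{eq:wiener}. Now $Q(\zeta_p)=g(\zeta_p)$ and $\varepsilon_L\to0$. Using \eqref{eq:interp} once more, we obtain
\[
\lim_{L\to+\infty}\frac{F(\zeta_k)}{F(\zeta_p)}=\frac{g(\zeta_p)}{g(\zeta_k)},\qquad k=p+1,\ p+2 .
\]
Since the points \eqref{eq:three} are not collinear, the mean slopes of $\log F$ on $[\zeta_{p+2},\zeta_{p+1}]$ and on $[\zeta_{p+1},\zeta_p]$ converge to two distinct real numbers. But these slopes are values of $\varphi$ on $[\zeta_{p+2},\zeta_p]$, and $\delta\to+\infty$, so their ratio tends to $1$ by \eqref{eq:harnack}. This contradiction ends the proof.
\end{proof}

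\section{Output-feedback of minimal order}\label{sec:upper}

For $\nu\geq-1$, we set
\[
\rho_\nu=-\frac{\zeta_0+\zeta_{\nu+1}}2=\frac{(\nu+1)(\nu+2)}2\,\pi^2+\frac{\pi^2}4-b .
\]
By Lemma~\ref{lem:real}, it suffices to find a function $F$ that satisfies \eqref{eq:admissible} and has no zero in $\mathbb{C}_\delta$. We start from a function with a root of high multiplicity at a point $-\delta'<-\delta$. The interpolation conditions at the nodes that are farther from $-\delta'$ than $\zeta_0$ can then be met by a small correction. The other conditions are met by the choice of $q$. This is why the midpoint of $\zeta_0$ and $\zeta_{\nu+1}$ appears.

\begin{theorem}\label{thm:upper}
Let $a,b,s\in\mathbb{R}$ satisfy \eqref{eq:nonres} and $s\neq0$. Let $\mathcal{I}\subset(0,1)$ be a nonempty open interval and let $n\geq0$. Set $\nu=n$ if $d_0>0$, and $\nu=n-1$ if $d_0<0$. For every $\delta<\rho_\nu$, there exist a real monic polynomial $q$ of degree $n$ and a real $c\in C_c^\infty(\mathcal{I})$ such that \eqref{eq:simple} achieves the rate $\delta$.
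\end{theorem}

\begin{proof}
Choose $\delta'\in(\delta,\rho_\nu)$, with moreover $\delta'>\rho_{\nu-1}$ if $\nu\geq0$, and set $v_k=\zeta_k+\delta'$. Let $v=v_0$ if $\nu\geq0$, and $v=|v_0|/2$ if $\nu=-1$. Then $v>0$ and
\begin{equation}\label{eq:separation}
|v_k|<v\quad\text{for }1\leq k\leq\nu,\qquad v_k<-v\quad\text{for }k>\nu .
\end{equation}
We define
\[
\omega(\lambda)=\prod_{k=0}^\nu(\lambda-\zeta_k),\qquad Z_\nu=\frac Z\omega,\qquad\chi_k(\lambda)=\frac{Z(\lambda)}{Z'(\zeta_k)(\lambda-\zeta_k)} .
\]
The entire function $Z_\nu$ has no zero in $\mathbb{C}_\delta$ and is positive on $(\zeta_{\nu+1},+\infty)$. The entire function $\chi_k$ equals $1$ at $\zeta_k$ and $0$ at the other nodes. We have $|Z'(\zeta_k)|^{-1}=(2k+1)\pi$. Using the maximum principle when $|\lambda-\zeta_k|\leq1$, we get
\begin{equation}\label{eq:chi}
|\chi_k(\lambda)|\leq C(k+1)e^{\Re\sqrt\lambda}\qquad\forall\lambda\in\mathbb{C},\ \forall k\geq0 .
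\end{equation}

\emph{Step 1: the nodes $\zeta_0,\dots,\zeta_\nu$.} Let $m$ be a large integer. If $\nu=-1$, then $n=0$ and we set $q_m=1$ and $\gamma_m=1$. Assume now that $\nu\geq0$. Let $\pi_0(\lambda)=1$ if $d_0>0$, and $\pi_0(\lambda)=\lambda-\zeta_0-1$ if $d_0<0$. Then $\pi_0(\zeta_k)d_k\neq0$ for all $k$, and $\pi_0(\zeta_0)d_0>0$. Let $p_m$ be the polynomial of degree at most $\nu$ defined by
\[
p_m(\zeta_k)\,\pi_0(\zeta_k)\,d_k=Z_\nu(\zeta_k)(v_k/v)^m,\qquad0\leq k\leq\nu .
\]
By \eqref{eq:separation}, $p_m$ converges as $m\to+\infty$ to a positive multiple of $\prod_{k=1}^\nu(\lambda-\zeta_k)$. Its coefficient $\gamma_m$ of degree $\nu$ thus has a positive limit, and we set $q_m=\pi_0p_m/\gamma_m$.

In all cases, $q_m$ is real and monic of degree $n$, and its coefficients are bounded in $m$. The function
\[
G_m(\lambda)=\frac1{\gamma_m}\Big(\frac{\lambda+\delta'}v\Big)^mZ_\nu(\lambda)
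\]
belongs to $\mathcal{P}_1$ and has no zero in $\mathbb{C}_\delta$. Its value at $\zeta_k$ is $q_m(\zeta_k)d_k$ for $k\leq\nu$, and $0$ for $k>\nu$.
\\[2mm]
\emph{Step 2: the other nodes.} Set
\[
R_m(\lambda)=\sum_{k>\nu}q_m(\zeta_k)d_k\Big(\frac{\lambda+\delta'}{v_k}\Big)^{m-\nu-1}\chi_k(\lambda).
\]
We have $|q_m(\zeta_k)d_k|\leq C(k+1)^{2n}$, and $|v_k|$ grows like $k^2$. By \eqref{eq:chi}, the series defines an element of $\mathcal{P}_1$ when $m$ is large. Its value at $\zeta_k$ is $0$ for $k\leq\nu$, and $q_m(\zeta_k)d_k$ for $k>\nu$. On $\mathbb{C}_\delta$, the function $\omega(\lambda)/(\lambda+\delta')^{\nu+1}$ is bounded, and $|\lambda-\zeta_k|\geq\delta'-\delta$ for $k>\nu$. Hence, with $C$ independent of $m$,
\begin{equation}\label{eq:tail}
\sup_{\mathbb{C}_\delta}\Big|\frac{R_m}{G_m}\Big|\leq C\sum_{k>\nu}(k+1)^{2n+1}\Big(\frac v{|v_k|}\Big)^{m-\nu-1}.
\end{equation}
The right-hand side tends to $0$ as $m\to+\infty$, by \eqref{eq:separation} and dominated convergence. We fix $m>\nu$ such that it is at most $1/4$, and we write $q,G,R$ for $q_m,G_m,R_m$.
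\\[2mm]
\emph{Step 3: the behavior at infinity.} By \eqref{eq:asym},
\[
\frac{qD}G\sim\kappa\,w^j\,\frac{\sinh\sqrt w}{\sqrt w}=\kappa\,w^j\prod_{k\geq1}\Big(1+\frac w{k^2\pi^2}\Big),
\]
where $\kappa=\gamma_mv^m>0$ and $j=n+\nu+2-m$. For an integer $N>|j|$, we define $t_N>0$ and $E_N\in\mathcal{P}_1$ by
\begin{equation}\label{eq:E}
t_N^{N+j}=\frac1\kappa\prod_{k=1}^Nk^2\pi^2,\qquad E_N(\lambda)=\Big(1+\frac w{t_N}\Big)^{N+j}\prod_{k>N}\Big(1+\frac w{k^2\pi^2}\Big).
\end{equation}
For each $N$, the choice of $t_N$ ensures that $GE_N\sim qD$. Moreover $|E_N|\geq1$ on $\mathbb{C}_\delta$, and $|E_N|\to+\infty$ at infinity in $\mathbb{C}_\delta$. By Stirling's formula, $t_N/N^2$ has a positive limit as $N\to+\infty$. Consequently $E_N\to1$ locally uniformly on $\mathbb{C}$ as $N\to+\infty$.

Multiplying $G$ by $E_N$ perturbs the values obtained in Step~1. We restore them by adding
\[
\widetilde R_N=\sum_{k=0}^\nu\big(1-E_N(\zeta_k)\big)G(\zeta_k)\,\chi_k .
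\]
For $k\leq\nu$, the function $\chi_k/G$ is a polynomial of degree $\nu$ divided by $(\lambda+\delta')^m$, so it is bounded on $\mathbb{C}_\delta$. We can therefore fix $N$ such that $|\widetilde R_N|\leq|G|/4$ on $\mathbb{C}_\delta$. The real function
\[
F=GE_N+R+\widetilde R_N
\]
belongs to $\mathcal{P}_2$ and satisfies $F(\zeta_k)=q(\zeta_k)d_k$ for all $k\geq0$. On $\mathbb{C}_\delta$ we have
\[
\Big|\frac F{GE_N}-1\Big|\leq\frac1{2|E_N|}\leq\frac12 .
\]
Hence $F$ has no zero in $\mathbb{C}_\delta$, and $F\sim GE_N\sim qD$. Lemma~\ref{lem:real} applies and gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $0<a-b<2\pi^2$, then $\ell=0$ and $d_0>0$. By the first item of Theorem~\ref{thm:lower}, no controller of order $n$ achieves a rate $\delta\geq\rho_n$. By Theorem~\ref{thm:upper}, every $\delta<\rho_n$ is achieved. This is \eqref{eq:main}.

Assume now \eqref{eq:nonres} and let $\delta\geq-b$. If a controller of order $n$ achieves the rate $\delta$, the second item of Theorem~\ref{thm:lower} gives $\delta+b<\frac{\pi^2}2(n+2L+1)^2$. Conversely, $\rho_n>\rho_{n-1}>\frac{\pi^2}2n^2-b$, so Theorem~\ref{thm:upper} applies as soon as $\delta+b\leq\frac{\pi^2}2n^2$. The least order $n_{\min}(\delta)$ thus satisfies
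\[
\frac{\sqrt{2(\delta+b)}}\pi-2L-1<n_{\min}(\delta)\leq\Big\lceil\frac{\sqrt{2(\delta+b)}}\pi\Big\rceil .\qedhere
\]
\end{proof}

\begin{example}
Take $a=4\pi^2$ and $b=3\pi^2$. The plant has four unstable eigenvalues, so the output-feedback controllers of \cite{lpt} have order at least five. Here $\rho_0=-7\pi^2/4$, $\rho_1=\pi^2/4$ and $\rho_2=13\pi^2/4$. Every static feedback of $y$ leaves an eigenvalue with real part greater than $7\pi^2/4$, whereas a first-order controller with one sensor stabilizes the cascade.
\end{example}

\begin{remark}\label{rem:static}
Formula \eqref{eq:main} does not extend to all pairs satisfying \eqref{eq:nonres}. Assume \eqref{eq:nonres} and $d_0<0$, the latter being true whenever $a<b$. For a static feedback we have $F(\zeta_0)=d_0<0$, so $F$ has a real zero greater than $\zeta_0$. Together with Theorem~\ref{thm:upper}, this shows that the rates achieved by static feedback are exactly the $\delta<\pi^2/4-b$. The supremum of the static rates therefore jumps by $\pi^2$ when $a$ crosses $b$.
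\end{remark}

\begin{remark}\label{rem:noncol}
Consider the non-collocated input \eqref{eq:noncol}, with any $a,b,\delta\in\mathbb{R}$ and the static feedback $u=\int_0^1cy\,\mathrm{d}x$. The computation of Lemma~\ref{lem:char}, now with $z=c_2\cosh(r_bx)$, gives the characteristic function $D+s\hat c$. There is no factor $Z$, hence no interpolation condition. Take $F(\lambda)=D(\lambda+\gamma)$ with $\gamma>\delta+\max(a,b)$. Then $F$ has no zero in $\mathbb{C}_\delta$, and $F\sim D$. Lemma~\ref{lem:approx}, with $\tau=2$, $\mu=1/2$ and $h=(F-D)/s$, provides $c\in C_c^\infty(\mathcal{I})$ such that $|D+s\hat c-F|\leq|F|/2$ on $\mathbb{C}_\delta$. The semigroup argument of Lemma~\ref{lem:real} then shows that this feedback achieves the rate $\delta$.

It is observed in \cite[Remark~5]{lpt} that collocation destroys controllability for exceptional values of $a-b$. We see that it has a cost for all the other values as well: it raises the least order from $0$ to $\sqrt{2\delta}/\pi+\mathrm{O}(1)$.
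\end{remark}

\section{Dual problem}\label{sec:dual}

The dual collocated cascade of \cite[Section~6]{lpt} is
\begin{subequations}\label{eq:dual}
\begin{align}
& \partial_t y=\partial_{xx}y+ay,\qquad\partial_t z=\partial_{xx}z+bz,\\
& \partial_x y(t,0)=u(t),\qquad y(t,1)=0,\\
& \partial_x z(t,0)=sy(t,0),\qquad\partial_x z(t,1)=0 .
\end{align}
\end{subequations}
The driven component is now $z$, so we replace $y$ by $z$ in \eqref{eq:controller} and \eqref{eq:simple}. According to \cite{lpt}, all modes of \eqref{eq:dual} are controllable if and only if
\begin{equation}\label{eq:nonres2}
b-a\neq(j^2-k^2)\pi^2\qquad\text{for all integers }j\geq0,\ k\geq1 .
\end{equation}

\begin{theorem}\label{thm:dual}
Let $s\neq0$. If $0<a-b<\pi^2$, there exists a controller of order $n$ that achieves the rate $\delta$ for \eqref{eq:dual} if and only if
\[
\delta<\frac{(n+2)^2+1}2\,\pi^2-a .
\]
Under the sole assumption \eqref{eq:nonres2}, the least order is $\sqrt{2\delta}/\pi+\mathrm{O}(1)$ as $\delta\to+\infty$. In both cases, the stated orders are reached by controllers of the form \eqref{eq:simple}.
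\end{theorem}

\begin{proof}
We list the changes to be made in Sections~\ref{sec:spectral}--\ref{sec:upper}. The function $D$ is the same, while
\[
Z(\lambda)=\frac{\sinh r_a}{r_a}\sim\frac{e^{\sqrt\lambda}}{2\sqrt\lambda},\qquad\zeta_k=a-(k+1)^2\pi^2,\qquad S_\lambda(x)=\cosh(r_b(1-x)).
\]
In the determinant of Lemma~\ref{lem:char}, the entries $\cosh r_a$ and $r_b\sinh r_b$ are exchanged and $s\cosh r_b$ becomes $sZ$, which gives \eqref{eq:F} again. The bound on $\|S_\lambda\|_{C^1}$ has an extra factor $(1+|\lambda|)^{1/2}$, compensated by the smaller size of $Z$. So \eqref{eq:admissible} holds. In Lemma~\ref{lem:approx} we take $\sigma_t=\cosh(tr_b)$, whose even Taylor coefficients are $(\lambda-b)^j/(2j)!$. In Lemma~\ref{lem:real} we use the lower bound for $|\sinh r|$, with $\lambda=a+r^2$, and we take $\mu=n+1$. The boundary terms of the form become $sy(0)\bar\psi(0)+(K\xi+Jz)\bar\phi(0)$.
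\\[2mm]
We now have $d_k=(-1)^k\beta_k\sin\beta_k$ with $\beta_k^2=(k+1)^2\pi^2+b-a$. Thus \eqref{eq:nonres2} means that no $d_k$ vanishes, and it implies $a\neq b$. At the new nodes $\sin\alpha=0$, so \eqref{eq:trig} shows that the first two items of Lemma~\ref{lem:g} hold with the same function $g$. If $0<a-b<\pi^2$, then $\zeta_0<b$ and $\beta_0\in(0,\pi)$. Hence $d_0>0$ and $\theta(\zeta_0)=\pi-\beta_0<\pi$, so the third item holds with $\ell=0$. The sequence $(\zeta_k)$ is still concave and decreases quadratically. The proof of Theorem~\ref{thm:lower} therefore applies without change, with $\ell=0$ in its first item when $0<a-b<\pi^2$.
\\[2mm]
In the proof of Theorem~\ref{thm:upper}, we have $|Z'(\zeta_k)|^{-1}=2(k+1)^2\pi^2$, which adds a factor $k+1$ in \eqref{eq:chi} and \eqref{eq:tail}. In Step~3 we have $qD/G\sim\kappa w^j\cosh\sqrt w$, so $k^2\pi^2$ is replaced by $(k-1/2)^2\pi^2$ in \eqref{eq:E}. We conclude as for Theorem~\ref{thm:main}, with $\rho_\nu=-(\zeta_0+\zeta_{\nu+1})/2=((\nu+2)^2+1)\pi^2/2-a$.
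\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have quantified how far the order of the output-feedback controllers of \cite{lpt} can be reduced for the two collocated cascades. When all modes are controllable, $\sqrt{2\delta}/\pi+\mathrm{O}(1)$ states are necessary whatever the sensors on the driven equation, and they are sufficient with one suitable sensor. On one full interval of values of $a-b$ for each cascade, the achievable rates are known exactly for every order.

The lower bounds concern linear time-invariant controllers. In the upper bounds the sensor is a design parameter, and we have no estimate of its norm or of the overshoot. Outside the above intervals, the exact optimal rate for a given order remains open, apart from the static case of Remark~\ref{rem:static}.

\end{document}
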